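# Sharp Convergence Conditions for the Preconditioned Midpoint Interval Newton Method on Non-Smooth Systems

Claude

*Autonomous unpublished manuscript*

## 0 Introduction

The interval Newton method encloses a root of $F:\mathbb{R}^n\to\mathbb{R}^n$ by the iteration

$$\boldsymbol{X}\leftarrow \boldsymbol{X}\cap\boldsymbol{N}(F;\boldsymbol{X},\check X),\qquad \boldsymbol{N}(F;\boldsymbol{X},\check X)=\check X+\boldsymbol{V}. \tag{1}$$

Here $\check X$ is the midpoint of the box $\boldsymbol{X}$, and $\boldsymbol{V}$ is a box containing the solution set of $\boldsymbol{A}v=-F(\check X)$, where $\boldsymbol{A}$ is a Lipschitz matrix or a slope enclosure. If $F$ has a kink at the root, the width $\mathrm{w}(\boldsymbol{A})$ need not tend to zero with that of $\boldsymbol{X}$. Even local convergence then depends on how wide a matrix the method can tolerate.

Kearfott [8, Theorem 6] obtained linear convergence for such problems when

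$$c=(1+K)\,\kappa\,\frac{r}{1-r}<1,\qquad r=\tfrac12\|\mathrm{w}(\boldsymbol{A})\|\,\|\check A^{-1}\|<1,\qquad \kappa=\|\check A^{-1}\|\,\|\boldsymbol{A}\|. \tag{2}$$

In (2), $\check A$ is the midpoint of $\boldsymbol{A}$, and $K\ge0$ measures the overestimation in $\boldsymbol{V}$. (A factor missing from the printed constant has been restored; see Remark 1.) Even for $K=0$, this requires $r<1/(1+\kappa)\le 1/2$.

The closest other results are those of Alefeld and Neumaier. Alefeld [1] (see also [2]) gave spectral radius conditions in terms of an enclosure of the inverse of $\boldsymbol{A}$. An example of Schwandt, reported in [1], shows that the iteration can stand still without some such condition. Neumaier [10, 11] proved convergence when the linear solver never returns a box containing $0$ for a nonzero right-hand side. These conditions are sufficient only. Later work on non-smooth problems, such as [4, 9], concerns verification and sharper slopes. The Krawczyk and Hansen–Sengupta iterations are known to converge under strong regularity [11], but they enclose only the part of the solution set lying in the current box, so they are not of the form (1).

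Here we find where convergence of (1) ends. Suppose that the initial box contains a root, and that the preconditioned matrices lie in $[I-G,I+G]$, where $G\ge0$ has spectral radius $\rho(G)<1$. Suppose that $\boldsymbol{V}$ lies in the hull of the solution set of the system with this matrix, and let $D$ be the diagonal part of $(I-G)^{-1}$. We show that (1) converges for all such problems *if and only if*

$$\rho\big(D^{-1}G(I-G^2)^{-1}\big)<1 .$$

With other diagonal matrices $D$, the same criterion is exact for several cheaper enclosures.

For $n\ge3$, it follows that convergence is guaranteed when $\rho(G)<\rho_n$, where

$$\rho_n^2+\rho_n^3+\dots+\rho_n^n=1,$$

and that it can fail at $\rho(G)=\rho_n$. The numbers $\rho_n$ decrease to $(\sqrt5-1)/2\approx0.618$. In contrast, no dimension-free bound on $\rho(G)$ larger than $\sqrt2-1$ implies the conditions of Kearfott or Alefeld, and none larger than $1/2$ implies that of Neumaier. For $K=0$, condition (2) can be replaced by a uniform bound $r\le g<\rho_n$. This involves no condition number and cannot be weakened. Finally, for $g=\rho(G)<(\sqrt5-1)/2$, the best asymptotic convergence factor valid in all dimensions is exactly

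$$q(g)=\max\Big\{g,\ \frac{g^2}{1-g}\Big\}.$$

Exact arithmetic is assumed. Necessity always refers to the class of problems described by $G$; an individual problem may converge although the criterion fails.

The assumptions and the known enclosure formulas are collected first. An example in which the iteration stands still comes next, followed by the convergence theory. The last section treats boxes that contain no root.

## 1 Enclosures for the Newton Step

### 1.1 Required Properties

Inequalities, absolute values and minima of vectors and matrices are taken entrywise. We write $\|\cdot\|=\|\cdot\|_\infty$, $\mathrm{rad}=\mathrm{w}/2$ and $\mathbf 1=(1,\dots,1)^T$. Boxes may have components of zero width. The solution set of an interval system is
$$\Sigma(\boldsymbol{A},b)=\{v\mid Av=b\text{ for some }A\in\boldsymbol{A}\},$$
and $\square\Sigma$ is its interval hull. The iterates of (1) are $\boldsymbol{X}^{(0)},\boldsymbol{X}^{(1)},\dots$, and the index is dropped when a single step is discussed. At every step:

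- For each $X\in\boldsymbol{X}$ there must be an $A\in\boldsymbol{A}$ with $F(X)-F(\check X)=A(X-\check X)$. Lipschitz matrices and slope enclosures, including the non-smooth extensions of [8], have this property.
- The box $\boldsymbol{V}$ must contain $\Sigma_0=\Sigma(\boldsymbol{A},-F(\check X))$.

Thus no root is ever lost. The size of $\boldsymbol{A}$ is measured as follows.

**Assumption 1** *There is a fixed matrix $G\ge0$ with $\rho(G)<1$ such that, at each step, some real matrix $Y$ satisfies $|I-YA|\le G$ for all $A\in\boldsymbol{A}$.*

Such a $Y$ is nonsingular. If all matrices used lie in one interval matrix $\boldsymbol{A}$, the usual choice is

$$Y=\check A^{-1},\qquad G=|\check A^{-1}|\,\mathrm{rad}(\boldsymbol{A}),\qquad\text{for which}\quad \rho(G)\le\|G\|\le r. \tag{3}$$

**Assumption 2** *The box $\boldsymbol{X}^{(0)}$ contains a root $X^*$ of $F$.*

For a given step, put

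$$b=-YF(\check X),\qquad R=\mathrm{rad}(\boldsymbol{X}),\qquad e=X^*-\check X,$$

and let $R'$ and $e'$ be the corresponding quantities for the next box. Assumption 1 gives $\Sigma_0\subseteq\Sigma([I-G,I+G],b)$. Under Assumption 2 we have $b=YAe$ for some $A\in\boldsymbol{A}$, so

$$|e|\le R,\qquad |b-e|\le G|e|,\qquad |b|\le(I+G)|e|\le (I+G)R. \tag{4}$$

We use the following standard Perron–Frobenius facts about a square matrix $B\ge0$.

- $\rho(B)$ is an eigenvalue with nonnegative left and right eigenvectors.
- If $Bx\ge x$ for some nonzero $x\ge0$, then $\rho(B)\ge1$.
- If $\rho(B)<1$, then $(I-B)^{-1}=\sum_{k\ge0}B^k\ge0$.
- If $g>\rho(B)$, then $Bx\le gx$ for some $x>0$, namely $x=(gI-B)^{-1}\mathbf 1$.

### 1.2 Some Enclosure Formulas

Let $M=(I-G)^{-1}$, and let $D^*$ be its diagonal part. Call $D=\mathrm{diag}(d_1,\dots,d_n)$ *admissible* if $I\le D\le D^*$. For admissible $D$, put

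$$z=M|b|,\qquad p=(M-2D)|b|,$$

and define a box $\boldsymbol{H}_D(b)$ by

$$\boldsymbol{H}_D(b)_i=\Big[-\max\Big\{p_i,\frac{p_i}{2d_i-1}\Big\},\ z_i\Big]\qquad\text{if } b_i\ge0, \tag{5}$$

and by the negative of this interval if $b_i<0$.

**Theorem 1** (Hansen [5], Bliek [3], Rohn [13]; see also [12] and [7, Theorem 1]) *If $G\ge0$ and $\rho(G)<1$, then*
$$\square\Sigma([I-G,I+G],b)=\boldsymbol{H}_{D^*}(b).$$

The left endpoint in (5) is the smaller of $2d_ib_i-z_i$ and $b_i-(z_i-b_i)/(2d_i-1)$. Both are nondecreasing in $d_i$, since $z_i\ge b_i\ge 0$. Hence

$$\square\Sigma_0\subseteq\boldsymbol{H}_{D^*}(b)\subseteq\boldsymbol{H}_D(b)\subseteq\boldsymbol{H}_I(b)=b+[-1,1]\,GM|b|. \tag{6}$$

The family (5) is that of Hladík's magnitude method [7]. The choice $D=I$ gives the Bauer–Skeel bound, which is also the limit of Krawczyk's iteration for the linear system. The choice $d_i=1/(1-G_{ii})$ gives the limit of the interval Gauss–Seidel iteration [6]; see [7, Theorem 2].

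**Assumption 3** *For a fixed admissible $D$, the inclusion $\boldsymbol{V}\subseteq\boldsymbol{H}_D(b)$ holds at each step.*

By (6), the exact hull $\boldsymbol{V}=\square\Sigma_0$ satisfies this assumption with $D=D^*$. The analysis rests on the two nonnegative matrices

$$P=(M-D)D^{-1},\qquad T=GP. \tag{7}$$

## 2 Example – A Stationary Iteration in Three Variables

Let $\Pi$ be the cyclic shift, $(\Pi X)_i=x_{i+1}$, with indices taken modulo $n$. For $n=3$ and $0<g<1$, consider

$$f_i(X)=x_i+g\,|x_{i+1}|-(1+g),\qquad i=1,2,3,$$

on $\boldsymbol{X}=[-\frac32,\frac32]^3$. The root $X^*=\mathbf 1$ lies in the interior of $\boldsymbol{X}$. The derivative and slope formulas of [8] both give $\boldsymbol{A}=[I-g\Pi,I+g\Pi]$. This is exactly the hull of the Jacobi matrices of the eight linear pieces of $F$. If $g+g^2\ge1$ and $\boldsymbol{V}=\square\Sigma_0$, Theorem 1 gives

$$\boldsymbol{N}(F;\boldsymbol{X},0)=(1+g)\Big[\frac{1-g-g^2}{1-g^3},\ \frac1{1-g}\Big]^3 .$$

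For $g=4/5$ this box is $[-\frac{99}{61},9]^3$, which contains $\boldsymbol{X}$. The iteration never moves, although neither $\boldsymbol{A}$ nor $\boldsymbol{V}$ is overestimated.

For $g=3/4$ the box is $[-\frac{35}{37},7]^3$. It contains the center $0$, so Neumaier's condition fails, and (2) gives $c=21/4$. Nevertheless $g^2+g^3=63/64<1$, so Theorem 5 below shows that the iteration converges from every box containing the root.

## 3 Convergence Theory

### 3.1 A Necessary and Sufficient Condition

#### 3.1.1 Contraction

The analysis in [8] bounds the width of $\boldsymbol{N}(F;\boldsymbol{X},\check X)$. The example shows that this width can far exceed that of $\boldsymbol{X}$ in a convergent case. We instead bound the radius of the box in terms of the progress $\delta=R-R'\ge0$ made in one step.

Make Assumptions 1 and 3, and suppose that the new box is nonempty. If $b_i\ge0$, its $i$-th component, measured from $\check x_i$, has right endpoint at most $R_i$ and left endpoint at least that of (5). The case $b_i<0$ is symmetric. Thus

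$$2R_i'\le R_i+\max\Big\{p_i,\frac{p_i}{2d_i-1}\Big\}. \tag{8}$$

If $p_i\ge0$, then (8) says that $R_i\le p_i+2\delta_i$. If $p_i<0$, it says that $(2d_i-1)R_i\le p_i+2(2d_i-1)\delta_i$. Put

$$a=D|b|,\qquad \eta=(2D-I)\delta,$$

and note that $p=(P-I)a$. Since $2d_i-1\ge1$, both cases give

$$R\le p+2\eta=(P-I)a+2\eta. \tag{9}$$

Now add Assumption 2. By (4), (9) and the identity $(I+G)M=I+2GM$,

$$|b|\le(I+G)\big((M-2D)|b|+2\eta\big)=|b|+2GM|b|-2a-2Ga+2(I+G)\eta .$$

Since $GM|b|-Ga=Ta$, this reduces to

$$a\le Ta+(I+G)\eta .$$

If $\rho(T)<1$, it follows that $a\le(I-T)^{-1}(I+G)\eta$. Inserting this in $R\le Pa+2\eta$, which follows from (9), we get $R\le Q\delta$, where

$$Q=\big(P(I-T)^{-1}(I+G)+2I\big)(2D-I). \tag{10}$$

Therefore $\|\delta\|_1\ge\|R\|_1/\|Q\|_1$. Since $\|R'\|_1=\|R\|_1-\|\delta\|_1$, we have proved

**Lemma 2** *Make Assumptions 1, 2 and 3, and suppose that $\rho(T)<1$. Then, with $Q$ as in (10),*
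$$\|R'\|_1\le\big(1-1/\|Q\|_1\big)\,\|R\|_1 .$$
*Assumptions 1 and 3 are needed only for the step in question.*

#### 3.1.2 Stationary Boxes

Put $W=G(I-G^2)^{-1}\ge0$. Since $(I+G)W=GM$,

$$(T-I)D=GM-GD-D=(I+G)(W-D).$$

Suppose that $\rho(T)\ge1$. Let $y\ge0$ be a left eigenvector of $T$ for $\rho(T)$, and put $x=(I+G)^Ty$, which is nonnegative and nonzero. Then
$$x^T(W-D)=(\rho(T)-1)\,y^TD\ge0,$$
so $x^TWD^{-1}\ge x^T$. As $WD^{-1}$ and $D^{-1}W$ are similar,

$$\rho(T)\ge1\quad\Longrightarrow\quad\rho(D^{-1}W)\ge1. \tag{11}$$

Next suppose that $\rho(D^{-1}W)\ge1$. We construct a box that contains a root and is not changed by (1). Let $b\ge0$ be an eigenvector of $D^{-1}W$ for its spectral radius, and put

$$u=(I-G^2)^{-1}b,\qquad v=Gu=Wb,\qquad m=\min\{u,v\}.$$

Then

$$v\ge Db,\qquad Gv=u-b,\qquad u+v=Mb,\qquad (I+G)(u-v)=b. \tag{12}$$

We claim that $m\ge Db$. We have $Gm\le Gu=v$ and $Gm\le Gv\le u$, so $h=(I-G)m\ge0$. Fix $i$. If $m_i=v_i$, then $m_i\ge d_ib_i$ by (12). If $m_i=u_i$, then $h_i\ge u_i-(Gv)_i=b_i$, and therefore

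$$m_i=(Mh)_i\ge M_{ii}h_i\ge d_ib_i .$$

This proves the claim. Consequently

$$p=Mb-2Db\ \ge\ u+v-2m=|u-v|. \tag{13}$$

Put $X^*=u-v$, which is nonzero by (12). Choose a diagonal matrix $S$ with diagonal entries $\pm1$ such that $S|X^*|=X^*$, and define

$$F(X)=X+GS|X|-b. \tag{14}$$

Then $F(X^*)=0$ by (12), and $-F(0)=b$. The matrix $\boldsymbol{A}=[I-G,I+G]$ is a Lipschitz matrix for $F$. It is the hull of the Jacobi matrices of the linear pieces of $F$, all of which meet at $0$.

By (13), the box $\boldsymbol{X}=[-p,p]$ contains $X^*$ and has nonzero width. Its midpoint is $0$. Since $0\le p\le z$, formula (5) gives
$$\boldsymbol{H}_D(b)=[-p,z]\supseteq\boldsymbol{X}.$$
So the iteration with $\boldsymbol{V}=\boldsymbol{H}_D(-F(\check X))$ leaves $\boldsymbol{X}$ unchanged. Combining this construction with (11) and Lemma 2 gives the main result.

**Theorem 3** *Let $G\ge0$ with $\rho(G)<1$, and let $D$ be admissible. The following are equivalent.*

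*(a) $\rho\big(D^{-1}G(I-G^2)^{-1}\big)<1$.*

*(b) $\rho(T)<1$, with $T$ as in (7).*

*(c) There is a $\theta<1$, depending only on $G$ and $D$, such that every iteration (1) satisfying Assumptions 1, 2 and 3 obeys*
$$\|\mathrm{w}(\boldsymbol{X}^{(k+1)})\|_1\le\theta\,\|\mathrm{w}(\boldsymbol{X}^{(k)})\|_1\qquad\text{for all }k\ge0 .$$

*(d) For every function of the form (14), with $b\in\mathbb{R}^n$ and $S$ a diagonal sign matrix, and for every initial box containing a root, the widths tend to zero under (1) with $\boldsymbol{A}=[I-G,I+G]$ and $\boldsymbol{V}=\boldsymbol{H}_D(-F(\check X))$.*

Indeed, (a) implies (b) by (11), and (b) implies (c) by Lemma 2. The iterations in (d) are among those in (c), with $Y=I$. The stationary box shows that (d) fails if (a) does.

For $D=D^*$, the box $\boldsymbol{V}$ in (d) is $\square\Sigma_0$. So if (a) fails for $D^*$, the stationary box is left unchanged by *every* enclosure $\boldsymbol{V}$ of $\Sigma_0$.

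### 3.2 The Threshold in Each Dimension

For every admissible $D$ we have $T\le G^2M$, with equality for $D=I$. Also $\rho(G^2M)=\rho(G)^2/(1-\rho(G))$. Hence $\rho(G)<(\sqrt5-1)/2$ always implies (b), and for $D=I$ it is equivalent to (b). For the hull, $D=D^*$, more is true.

Let $D=D^*$, so that $P_{ii}=0$ and $P_{ij}=M_{ij}/M_{jj}$ for $j\ne i$. Suppose that $\|G\|\le g$, where $0<g<1$. Then $G/g$ is the transition matrix of a Markov chain $Z_0,Z_1,\dots$ on $\{1,\dots,n\}$, which is killed at each step with the remaining probability. Let $t_j$ be the time of the first visit to $j$, with $g^{t_j}=0$ if there is none. The classical first-passage decomposition gives

$$M_{ij}=\sum_{k\ge0}g^k\Pr\nolimits_i(Z_k=j)=\sum_{s,l\ge0}g^{s+l}\Pr\nolimits_i(t_j=s)\Pr\nolimits_j(Z_l=j)=\mathbb{E}_i\big[g^{t_j}\big]M_{jj},$$

where the subscript denotes the initial state. On any path starting at $i$, the finite times $t_j$ with $j\ne i$ are *distinct positive integers*. Hence

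$$\sum_jP_{ij}=\mathbb{E}_i\sum_{j\ne i}g^{t_j}\le g+g^2+\dots+g^{n-1}.$$

This bounds $\|P\|$, and $\|T\|\le g\|P\|$.

If only $\rho(G)<g<1$ is known, choose $x>0$ with $Gx\le gx$, and put $U=\mathrm{diag}(x)$. Then $\|U^{-1}GU\|\le g$. Replacing $G$ by $U^{-1}GU$ leaves $D^*$ unchanged and replaces $P$ and $T$ by similar matrices. So the same bounds hold for the spectral radii, and we may let $g$ decrease to $\rho(G)$.

Finally, if $G=g\Pi$, then

$$M=\frac1{1-g^n}\sum_{j=0}^{n-1}g^j\Pi^j,\qquad D^*=\frac{I}{1-g^n},\qquad P=\sum_{j=1}^{n-1}g^j\Pi^j, \tag{15}$$

so all row sums of $P$ and $T$ attain the bounds. This gives

**Lemma 4** *Let $D=D^*$ and $\rho(G)\le g<1$. Then*
$$\rho(P)\le\sum_{j=1}^{n-1}g^j,\qquad \rho(T)\le S_n(g):=\sum_{j=2}^{n}g^j,$$
*with equality for $G=g\Pi$. If $\|G\|\le g$, the same bounds hold for $\|P\|$ and $\|T\|$.*

For $n\ge2$ let $\rho_n$ be the positive root of $S_n(g)=1$, and put $\rho_1=1$. Theorem 3 and Lemma 4 give

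**Theorem 5** *Make Assumptions 1, 2 and 3 with $D=D^*$. If $\rho(G)<\rho_n$, then the boxes converge linearly to $X^*$.*

*Conversely, if $\rho_n\le g<1$, there is a piecewise linear $F$ with Lipschitz matrix $\boldsymbol{A}=[I-g\Pi,I+g\Pi]$, for which $\rho(G)=r=g$, and a box of nonzero width that contains a root and is left unchanged by (1) for every enclosure $\boldsymbol{V}$ of $\Sigma_0$.*

The table lists $\rho_n$ together with the threshold $\sigma_n$ of §4.

| $n$ | 1, 2 | 3 | 4 | 5 | 10 | limit |
|---|---|---|---|---|---|---|
| $\rho_n$ | 1 | 0.7549 | 0.6823 | 0.6518 | 0.6204 | $(\sqrt5-1)/2$ |
| $\sigma_n$ | 1 | 0.6180 | 0.5437 | 0.5188 | 0.5005 | $1/2$ |

The hypothesis in [8] is a norm bound at each step, with no common matrix $G$. That case is covered as well, because Lemma 2 concerns a single step. Suppose that $r\le g<\rho_n$, choose $Y$ and $G$ by (3) for the current $\boldsymbol{A}$, and take $D=D^*$. Then $\|P\|\le g/(1-g)$, $\|T\|\le S_n(g)<1$ and $\|2D-I\|\le(1+g)/(1-g)$. So

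$$\|Q\|\le\Big(\frac{g(1+g)}{(1-g)(1-S_n(g))}+2\Big)\frac{1+g}{1-g}\le\frac4{(1-g)^2(1-S_n(g))}.$$

Since $\|Q\|_1\le n\|Q\|$, Lemma 2 gives

**Corollary 6** *Make Assumption 2. Suppose that at each step*
$$\tfrac12\|\mathrm{w}(\boldsymbol{A})\|\,\|\check A^{-1}\|\le g<\rho_n,$$
*and that $\boldsymbol{V}$ lies in the box $\boldsymbol{H}_{D^*}(b)$ formed from (3) for that step, as $\square\Sigma_0$ does. Then*
$$\|\mathrm{w}(\boldsymbol{X}^{(k+1)})\|_1\le\Big(1-\frac{(1-g)^2(1-S_n(g))}{4n}\Big)\|\mathrm{w}(\boldsymbol{X}^{(k)})\|_1 .$$
*For $n\ge3$, convergence can fail when $g=\rho_n$.*

### 3.3 The Convergence Factor

The factors obtained so far reach the exact boundary of convergence, but they are not themselves sharp. We now find the sharp dimension-free factor.

#### 3.3.1 Upper Bound

Make Assumptions 1, 2 and 3. By (6), $\boldsymbol{V}\subseteq\boldsymbol{H}_I(b)$, so (8) applies with $D=I$:

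$$2R'\le R+(GM-I)|b|. \tag{16}$$

By (4) and (6),

$$|v-e|\le G|e|+GM|b|\qquad\text{for all }v\in\boldsymbol{H}_I(b). \tag{17}$$

Every point $X$ of the new box has $X-X^*=v-e$ for such a $v$. The entrywise maximum of $|X-X^*|$ over the new box is $R'+|e'|$. Hence

$$R'+|e'|\le G|e|+GM|b|. \tag{18}$$

Let $g<1$ and $y>0$ satisfy $y^TG\le gy^T$, and put $\gamma=g/(1-g)$. Then $y^TGM\le\gamma y^T$.

Suppose first that $g\ge1/2$, so that $\gamma\ge1$. Then (16) and (4) give

$$y^TR'\le\tfrac12\big(1+(\gamma-1)(1+g)\big)\,y^TR=\frac{g^2}{1-g}\,y^TR .$$

Now suppose that $g\le1/2$, so that $\gamma\le1$. Adding $\gamma$ times (16) to $1-\gamma$ times (18) gives

$$(1+\gamma)R'+(1-\gamma)|e'|\le\gamma R+(1-\gamma)G|e|+(GM-\gamma I)|b| .$$

Multiply on the left by $y^T/(1+\gamma)$. The last term becomes nonpositive. Since $\gamma/(1+\gamma)=g$ and $(1-\gamma)/(1+\gamma)=1-2g$, we obtain

$$y^T\big(R'+(1-2g)|e'|\big)\le g\;y^T\big(R+(1-2g)|e|\big).$$

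The quantity $y^T(R+(1-2g)|e|)$ lies between $y^TR$ and $2y^TR$. So in both cases

$$y^T\mathrm{w}(\boldsymbol{X}^{(k)})\le2\,q(g)^k\;y^T\mathrm{w}(\boldsymbol{X}^{(0)}),\qquad q(g)=\max\Big\{g,\frac{g^2}{1-g}\Big\}. \tag{19}$$

A suitable $y$ exists for every $g\in(\rho(G),1)$, and $q$ is continuous. So the asymptotic factor is at most $q(\rho(G))$.

#### 3.3.2 Lower Bound

Let $g=\rho(G)<(\sqrt5-1)/2$, let $u\ge0$ be an eigenvector with $Gu=gu$, and suppose that $D=dI$ is admissible. Consider

$$F_\pm(X)=X\pm G|X|,\qquad \boldsymbol{A}=[I-G,I+G],\qquad Y=I,\qquad \boldsymbol{V}=\boldsymbol{H}_D(b),$$

on the box $\boldsymbol{X}=[0,2tu]$, where $t>0$. This box has the root $0$ as a vertex. The derivative formula of [8] produces this $\boldsymbol{A}$ on every box containing $0$.

Here $b=-(1\pm g)tu$ and $z=|b|/(1-g)\ge tu$. By (5),

$$\boldsymbol{V}=\big[-z,\ \omega|b|\big],\qquad \omega=\max\Big\{\mu,\frac{\mu}{2d-1}\Big\},\qquad \mu=\frac1{1-g}-2d .$$

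The next box is therefore $[0,2t'u]$, where

$$\frac{t'}{t}=\min\Big\{1,\ \frac{1+(1\pm g)\,\omega}2\Big\}. \tag{20}$$

The same ratio occurs at every step. For $d=1$ we have $\omega=(2g-1)/(1-g)$, and (20) equals $g$ for $F_-$ and $g^2/(1-g)$ for $F_+$.

For the exact hull, take $G=g\Pi$ and $u=\mathbf 1$. By (15), $d=1/(1-g^n)$, which tends to $1$ as $n\to\infty$. So (20) tends to the same two values. Together with (19), this gives

**Theorem 7** *Make Assumptions 1, 2 and 3 with any admissible $D$, and suppose that $g=\rho(G)<(\sqrt5-1)/2$. Then*
$$\limsup_{k\to\infty}\|\mathrm{w}(\boldsymbol{X}^{(k)})\|^{1/k}\le q(g)=\max\Big\{g,\frac{g^2}{1-g}\Big\}<1 .$$
*For $D=I$ and every such $G$, some problem attains equality. Even if $\boldsymbol{V}=\square\Sigma_0$ at every step, $q(g)$ is the least bound valid for all $n$ and all $G$ with $\rho(G)=g$.*

The worst factor for the hull in a *fixed* dimension is not determined here. For $g\le1/2$, the ratio (20) for $F_-$ and $G=g\Pi$ is $g/(1+g^n)$, so that factor lies between $g/(1+g^n)$ and $g$. For $n=1$ and $g=1/2$ the ratio is $1/3$, which is the value observed in the example of [8, §2].

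### 3.4 Overestimation and Earlier Conditions

**Remark 1** The perturbation bound [8, Theorem 1] yields
$$\|\mathrm{w}(\square\Sigma_0)\|\le\frac{2r}{1-r}\,\|\check A^{-1}\|\,\|F(\check X)\|.$$
Formula (15) of [8] lacks a factor $2\|\check A^{-1}\|$, which happens to equal $1$ in the example treated there. Also, the $K$ in formula (16) of [8] should be read as $1+K$. With these changes, the factor in [8, Theorem 6] is (2). Some change is necessary: the printed factor can be made arbitrarily small by scaling $F$, whereas scaling does not affect the stationary box of §2.

**Remark 2** The condition number can be removed from (2) for every $K$. Make Assumption 2, let $r<1$, and suppose as in [8] that
$$\|\mathrm{w}(\boldsymbol{V})-\mathrm{w}(\square\Sigma_0)\|\le K\|\mathrm{w}(\square\Sigma_0)\|.$$
Use (3), and put $\gamma=r/(1-r)$ and $\beta=\min\{\kappa,1+r\}$. Then $\|b\|\le\beta\|e\|$, so $\|\mathrm{w}(\square\Sigma_0)\|\le2\gamma\beta\|e\|$ by (6). Each point of $\boldsymbol{V}$ is thus within $2K\gamma\beta\|e\|$ of a point of $\boldsymbol{H}_I(b)$. By (17) and $2|e|\le R+|e|$,

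$$\big\|R'+|e'|\big\|\le\big(r+\gamma(1+r)+2K\gamma\beta\big)\|e\|\le\gamma(1+K\beta)\,\big\|R+|e|\big\| .$$

So the largest distance from the root to a point of the box is multiplied by at most $\gamma(1+K\beta)$. This is at most $c$, and at most $\gamma(1+2K)$.

The conclusions of Lemma 2 and Corollary 6 also survive a sufficiently small $K$. Passing from $\square\Sigma_0$ to $\boldsymbol{V}$ adds at most $K\|\mathrm{w}(\square\Sigma_0)\|/2$ to each $R'_i$. By (4) and (6), it therefore adds at most $nK\|GM(I+G)\|$ to the contraction factor.

**Remark 3** Alefeld's conditions have the form $\rho(|I-\boldsymbol{B}\boldsymbol{A}|)<1$ or $\rho(\mathrm{rad}(\boldsymbol{B})|\boldsymbol{A}|)<1$, where $\boldsymbol{B}$ contains the inverses of all matrices in $\boldsymbol{A}$. Take $\boldsymbol{A}=[I-g\Pi,I+g\Pi]$. Theorem 1, applied to the unit vectors, gives $\mathrm{rad}(\boldsymbol{B})\ge M-D^*$. Hence
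$$|I-\boldsymbol{B}\boldsymbol{A}|\ge\mathrm{rad}(\boldsymbol{B})|\boldsymbol{A}|\ge(M-D^*)(I+g\Pi).$$
By (15), the last matrix has equal row sums, which tend to $g(1+g)/(1-g)$ as $n\to\infty$. This limit is also the value of $c$ in (2) for $K=0$. It exceeds $1$ when $g>\sqrt2-1$.

## 4 Boxes Without Roots

A branch and bound algorithm also applies (1) to boxes that contain no root, and the intersection should then eventually become empty. The last inequality in (4) is no longer available, and the exact condition changes.

By (5), $0\in\boldsymbol{H}_D(b)$ if and only if $p\ge0$, that is, if and only if $Pa\ge a$ for $a=D|b|$. Neumaier's condition, that $0\in\boldsymbol{H}_D(b)$ only for $b=0$, is therefore equivalent to $\rho(P)<1$.

Its sufficiency, due to Neumaier [10, 11], can be read off from (9). Make Assumptions 1 and 3, let $F$ be continuous, and let $Y$ be the same at every step. Suppose that $\rho(P)<1$ and that no box is empty. Since $R\ge0$, inequality (9) gives $a\le2(I-P)^{-1}\eta$ at every step. The radii are nonincreasing, so $\eta\to0$. Hence $b\to0$ and $F(\check X^{(k)})\to0$. By compactness, $F$ has a root in $\boldsymbol{X}^{(0)}$.

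Conversely, suppose that $\rho(P)\ge1$. Let $a\ge0$ be an eigenvector of $P$ for $\rho(P)$, and put $b=D^{-1}a\neq0$. Then $p\ge0$, so $\boldsymbol{H}_D(b)=[-p,z]$. For small $\epsilon\in(0,1]$, the function $F(X)=X+G|X|-b$ has no root in the box $[-\epsilon p,\epsilon p]$, which may be degenerate. This box lies in $\boldsymbol{H}_D(b)$, so it is stationary for $\boldsymbol{V}=\boldsymbol{H}_D(b)$.

For $n\ge2$ let $\sigma_n$ be the positive root of $g+\dots+g^{n-1}=1$, and put $\sigma_1=1$. With Lemma 4 we obtain

**Theorem 8** *Let $G\ge0$ with $\rho(G)<1$, and let $D$ be admissible. Consider the iterations (1) that satisfy Assumptions 1 and 3 with a fixed $Y$, for continuous functions with no root in $\boldsymbol{X}^{(0)}$. All of them reach the empty set in finitely many steps if and only if $\rho(P)<1$. For $D=D^*$, this holds whenever $\rho(G)<\sigma_n$, and it fails for $G=g\Pi$ when $\sigma_n\le g<1$.*

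For $n\ge3$ we have $\sigma_n<\rho_n$. In the range $\sigma_n\le\rho(G)<\rho_n$, the iteration with the hull converges from every box that contains a root, although it may fail to discard a box that does not.
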